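# A Short Proof of the Oracle Properties of Sparsity-Aware PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse principal component analysis (S-PCA) scheme of Schizas and Giannakis comes with a large-sample guarantee: its estimates are asymptotically normal, match standard PCA on the nonzero eigenvector entries, and find the true support with probability tending to one. These oracle properties are derived here from a single first-order optimality condition. No limiting cost, epi-convergence theory, or Wishart distribution is needed, and second moments of the data suffice. The argument also shows that the normality hypothesis on the preceding iterate must be understood jointly with the data, which is automatic when the iterations start from standard PCA. The companion claim on support recovery in colored noise is shown to be false in general. It is proved, with exact zeros, for one component, and for any number of components when the covariance blocks have rank at most one.

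## I. Introduction

Linear compression of a random vector is governed by the principal eigenvectors of its covariance matrix, which in practice are learned from training data. When these eigenvectors are sparse, $\ell_1$ regularization can locate their zeros, with either uniform [2] or data-dependent weights [3]. Schizas and Giannakis [1] penalize both the compression and the reconstruction matrix, and update the two in turn. Their main statistical result [1, Prop. 2] states that an update has the *oracle properties* of [4], [5], namely consistent support selection and asymptotic normality.

The proof in [1, Apdx. D] follows Zou's analysis of the adaptive Lasso [5]. The cost is vectorized, a limit in distribution is found for each of its terms, and the epi-convergence results used in [6] transfer the limit to the minimizers. A second asymptotic analysis, now of the optimality conditions, yields the support. No other proof for S-PCA appears to be available. For regression-type costs, [7] and [8] avoid epi-convergence and treat the rate, the support, and the limit law in separate theorems.

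In the present paper all three are read from one equation. Multiplying the optimality condition by the estimation error shows that the normalized gradient is bounded in probability. A bounded gradient cannot balance the diverging weights off the support, so those entries vanish. On the support the normalized weights tend to zero, which leaves a linear system. That system is asymptotically diagonal because principal components are uncorrelated. The tools are not new: pairing the optimality condition with the error is a standard Lasso device [9], and comparing the gradient with a diverging weight is the selection step of [4], [5], [7]. The contribution is that these two steps and one matrix identity make up the whole proof, given in Apdxs. A and B.

A second claim [1, Prop. 1] is that, for a block diagonal signal covariance and weak noise, each S-PCA component concentrates on one block. Results of this kind are known under cardinality constraints, for one component [10] and for components extracted sequentially [11]. For the joint $\ell_1$ criterion of [1], the claim turns out to fail even without noise. A counterexample and a corrected version are provided; neither is needed for the oracle properties.

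Sec. II fixes the model. The oracle properties are stated in Sec. III-A, and colored noise is treated in Sec. III-B. Conclusions follow in Sec. IV, and proofs in the Appendix.

## II. Preliminaries and Problem Formulation

Let $u_1,\dots,u_p$ be an orthonormal basis of $\mathbb R^p$. The noiseless training data of [1] are

$$x_t=\sum_{i=1}^{r}\pi_{t,i}u_i,\qquad t=1,\dots,n.$$

Fix a reduced dimension $q\le r$, and set $\pi_{t,i}=0$ and $d_i=0$ for $i>r$.

**(a1)** *The $x_t$ are i.i.d., and $\pi_{t,1},\dots,\pi_{t,r}$ are independent with zero means and finite variances $d_1\ge\dots\ge d_r>0$.*

**(a2)** *The leading eigenvalues are simple: $d_1>\dots>d_q>d_{q+1}$.*

Assumption (a2) makes the target $U:=[u_1\dots u_q]$ identifiable up to signs. It is implicit in [1], where the PCA estimate of $U$ is taken to be asymptotically normal. Define

$$X:=[x_1\dots x_n],\quad \Sigma:=\mathbb E[x_tx_t^T],\quad \hat\Sigma:=n^{-1}XX^T,\quad D:=\operatorname{diag}(d_1,\dots,d_q),\quad \Pi:=I-UU^T.$$

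The support of a vector or matrix is denoted by $\mathcal S(\cdot)$, and $\mathcal S_o:=\mathcal S(U)$. The norm $\|\cdot\|_1$ is entrywise, and $\|\cdot\|$ is Euclidean.

By the law of large numbers, $\hat\Sigma\to\Sigma$. For $i\ne k$ the product $\pi_{t,i}\pi_{t,k}$ has mean zero and variance $d_id_k$. Hence, the array $\zeta_n$ with entries

$$\zeta_{ik}:=\sqrt n\,u_i^T\hat\Sigma u_k=n^{-1/2}\sum_{t=1}^n\pi_{t,i}\pi_{t,k},\qquad i\ne k,$$

is *asymptotically normal*, meaning that it converges in distribution to a zero-mean, possibly degenerate, Gaussian array. So is $Z_n:=\sqrt n\,\Pi\hat\Sigma U$, whose $\rho$th column is $\sum_{i>q}\zeta_{i\rho}u_i$.

Let $\hat U=[\hat u_1\dots\hat u_q]$ contain the leading eigenvectors of $\hat\Sigma$, with eigenvalues $\hat d_\rho$ and signs such that $u_\rho^T\hat u_\rho\ge0$. These obey the classical expansion (cf. [12])

$$\sqrt n(\hat u_\rho-u_\rho)=\sum_{i\ne\rho}\frac{\zeta_{i\rho}}{d_\rho-d_i}\,u_i+o_p(1).\tag{1}$$

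To verify (1), put $c_k:=u_k^T\hat u_\rho$. By (a2), $\hat u_\rho\to u_\rho$. For $i\neq\rho$ the eigenvector equation then reads $(\hat d_\rho-u_i^T\hat\Sigma u_i)\sqrt n\,c_i=\sum_{k\ne i}\zeta_{ik}c_k=\zeta_{i\rho}+o_p(1)$. Finally, $0\le1-c_\rho\le\sum_{i\ne\rho}c_i^2=O_p(1/n)$.

For $B\in\mathbb R^{p\times q}$ and $C\in\mathbb R^{q\times p}$, the weighted S-PCA cost is

$$J_n(B,C):=\|X-BCX\|_F^2+\mu_n\|B-C^T\|_F^2+\sum_{j,\rho}\lambda_{\rho,n}\hat w_{j\rho}\big(|B_{j\rho}|+|C_{\rho j}|\big),\tag{2}$$

where $\hat w_{j\rho}:=|\hat U_{j\rho}|^{-\gamma}$ and $\gamma>0$. An infinite weight constrains its entries to be zero. The nonnegative coefficients satisfy

$$\lambda_{\rho,n}/\sqrt n\to0,\qquad \lambda_{\rho,n}n^{(\gamma-1)/2}\to\infty,\qquad \mu_n/n\to m\in[0,\infty).\tag{3}$$

The first two conditions are those of [1, Prop. 2]. The third covers both normalizations in [1]. A fixed $\mu_n$, as in its Apdx. D, gives $m=0$. A fixed positive coefficient in the sample-averaged cost gives $m>0$.

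## III. S-PCA Properties

### A. Oracle Properties

With either matrix fixed, (2) is a quadratic plus a weighted $\ell_1$-norm. The next lemma concerns the optimality condition of such a cost (see Apdx. A for the proof).

**Lemma 1.** *Let $u$ be a fixed vector with support $S$, let $b_n$ be random vectors, and put $h_n:=\sqrt n(b_n-u)$. Suppose that $\eta_n:=g_n-H_nh_n$ satisfies, for every $i$,*

$$|\eta_{n,i}|\le a_{n,i},\qquad\text{and}\qquad \eta_{n,i}=a_{n,i}\operatorname{sgn}(b_{n,i})\ \text{ if } b_{n,i}\ne0.\tag{4}$$

*Assume that $g_n=O_p(1)$ and that, in probability, $H_n\to H\succ0$, $a_{n,i}\to0$ for $i\in S$, and $a_{n,i}\to\infty$ for $i\notin S$. Then*

$$\Pr[\mathcal S(b_n)=S]\to1,\qquad h_{n,S}=(H_{SS})^{-1}g_{n,S}+o_p(1).$$

Given an estimate $\hat C$, let $\hat B$ minimize $J_n(\cdot,\hat C)$. Let $\tilde B$ be the corresponding minimizer when $\lambda_{\rho,n}=0$ and $\mu_n=mn$. For $m=0$, this is the least-squares update that [1, Apdx. D] uses as its standard PCA benchmark. The main result is proved in Apdx. B.

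**Proposition 1.** *Assume (a1), (a2) and (3), and let $\hat C=U^T+n^{-1/2}E_n$ with $E_n=O_p(1)$. Define*

$$\Gamma_n:=\big(Z_n+\Pi\Sigma E_n^T-UE_nUD+mE_n^T\big)(D+mI)^{-1}.\tag{5}$$

*Then:*

*i) $\Pr[\mathcal S(\hat B)=\mathcal S_o]\to1$.*

*ii) $\sqrt n(\hat B-U)=\Gamma_n+o_p(1)$ on the entries in $\mathcal S_o$, while $\sqrt n(\tilde B-U)=\Gamma_n+o_p(1)$ on all entries.*

*iii) If $E_n$ is asymptotically normal jointly with $Z_n$, then $\sqrt n\operatorname{vec}(\tilde B-U)$ has a limit law $\mathcal N(0,\Sigma_{E_b})$. Whenever the benchmark has such a limit,*

$$\sqrt n\,[\operatorname{vec}(\hat B-U)]_{\mathcal S_o}\ \xrightarrow{d}\ \mathcal N\big(0,[\Sigma_{E_b}]_{\mathcal S_o}\big),$$

*where $[\Sigma_{E_b}]_{\mathcal S_o}$ is the principal submatrix indexed by $\mathcal S_o$.*

**Remark 1:** In [1, Prop. 2], normality of $E_n$ is worded column by column. This implies $E_n=O_p(1)$, so it suffices for support recovery and for asymptotic equivalence with standard PCA. For Gaussianity, however, the hypothesis has to be read jointly, as in iii).

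To see why, take $p=r=2$, $q=1$, $m=0$ and $u_1=(1,1)^T/\sqrt2$. Let $E_n=\pm d_2^{-1}\zeta_{21}u_2^T$, with the plus sign exactly when $|\zeta_{21}|\le1$. By symmetry of the Gaussian law, $E_n$ is asymptotically normal. Yet $\Gamma_n=2d_1^{-1}\zeta_{21}\mathbb 1\{|\zeta_{21}|\le1\}u_2$ has a bounded, nonconstant limit, so neither $\hat B$ nor the benchmark is asymptotically normal. The issue is not visible in [1, Apdx. D], where $Z_n$ is discarded.

For the iterates of the algorithm, joint normality need not be assumed. This follows by applying Lemma 1 to the other half-step (see Apdx. C).

**Corollary 1.** *Assume (a1), (a2), (3), and either $m>0$ or $r=p$. If $\sqrt n(\hat B-U)$ is asymptotically normal and $\hat C$ minimizes $J_n(\hat B,\cdot)$, then $\sqrt n(\hat C-U^T)$ is asymptotically normal and $\Pr[\mathcal S(\hat C^T)=\mathcal S_o]\to1$. If alternating minimization of (2) starts from $\hat B_0=\hat U$, then $\hat C_\tau$ and $\hat B_\tau$ have both oracle properties for every fixed $\tau\ge1$.*

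**Remark 2:** The condition that $m>0$ or $r=p$ is absent from [1, Cor. 1], but it cannot simply be dropped. Take $p=2$, $q=r=1$, $\hat B=\hat U=u_1=(4,3)^T/5$, $\gamma=1$, $\lambda_{1,n}=n^{0.3}$, and $\mu_n$ fixed. The fit term depends on $C$ only through $Cu_1$. In a fixed neighborhood of $u_1^T$, the derivative of (2) along $(3,-4)$ is therefore $-\tfrac{35}{12}n^{0.3}+O(1)$. For large $n$ no minimizer lies in that neighborhood.

### B. Support Recovery in Colored Noise

Now let the data contain independent additive noise with covariance $\Sigma_w$. The ensemble cost in [1, Prop. 1] is

$$J(B,C):=\operatorname{tr}\big[(I-BC)(\Sigma+\Sigma_w)(I-BC)^T\big]+\lambda\big(\|B\|_1+\|C\|_1\big)+\mu\|B-C^T\|_F^2.\tag{6}$$

**(a3)** *The coordinates are partitioned into groups $\mathcal G_1,\dots,\mathcal G_K$, with respect to which $\Sigma$ is block diagonal.*

That proposition assumes groups of equal size, weak noise, and a value of $\lambda$ that leaves at least two nonzero entries in each row of the optimal $C$. It asserts that, for every $\delta>0$ and all large $\mu$, some minimizer has each row of $C$ within $\ell_1$-distance $\delta$ of being supported on the support of one eigenvector, and hence on one group. This is refuted next (see Apdx. D).

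**Proposition 2.** *There exist $\delta_o>0$ and a matrix $\Sigma$ satisfying (a3), with two groups of equal size and $q=r=10$ distinct nonzero eigenvalues, such that the following holds. For $\Sigma_w=0$, $0<\lambda<\delta_o$, $\mu\ge1$, and any minimizer $(B,C)$ of (6):*

*i) every row of $C$ has at least two nonzero entries;*

*ii) some row of $C$ has $\ell_1$-norm greater than $\delta_o$ on each of the two groups.*

In two natural cases the claim survives in a sharper form (see Apdx. E).

**Proposition 3.** *Assume (a3), and fix $\lambda>0$. Suppose that $q=1$, or that every diagonal block of $\Sigma$ has rank at most one. Then there exist $\Delta,\xi,\mu_o>0$, depending only on $\Sigma$, $\lambda$ and $q$, with the following property. Let $\Sigma_w$ have spectral radius below $\Delta$, let $\mu\ge\mu_o$, and let $(B,C)$ minimize (6). For each $\rho$, the $\rho$th columns of $B$ and $C^T$ either both vanish, or are supported in one common group and both have $\ell_1$-norm at least $\xi$.*

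**Remark 3:** When the groups are supports of eigenvectors, as is taken for granted in [1, Apdx. C], Prop. 3 gives the conclusion of [1, Prop. 1] in these two cases. It does so with $\delta=0$ and for every minimizer, under a noise threshold that depends on $\lambda$. The case $q=1$ is a penalized counterpart of [10]. The rank-one case is related to recovery of perfect simple structure by $\ell_1$ factor rotation [13], [14]. The proof of Prop. 2 uses the idea that a vanishing penalty selects an $\ell_1$-optimal rotation, for which see [14].

## IV. Concluding Remarks

The oracle properties of S-PCA were obtained from the optimality condition of one update. Support recovery and equivalence with standard PCA require only a root-$n$ consistent preceding iterate, and (5) gives the error explicitly. Blockwise support recovery by the unweighted criterion was shown to fail in general. The smallest $q$ for which it fails without noise was not determined here.

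## Appendix

### A. Proof of Lemma 1

Drop the index $n$ from all vectors. For $i\notin S$ one has $h_i=\sqrt n\,b_i$, so (4) gives $\eta_ih_i\ge0$. For $i\in S$, use $|\eta_i|\le a_i$. Then

$$h^TH_nh=g^Th-\eta^Th\le\big(\|g\|+\|a_S\|\big)\|h\|.$$

Since $H_n\to H\succ0$, it follows that $h=O_p(1)$, and hence $\eta=O_p(1)$.

For $i\notin S$ the weight $a_i$ diverges. With probability tending to one, $|\eta_i|<a_i$, and (4) forces $b_i=0$. For $i\in S$, one has $b_i\to u_i\ne0$ in probability. Thus $\Pr[\mathcal S(b)=S]\to1$. On this event $g_S-(H_n)_{SS}h_S=\eta_S$, and $\|\eta_S\|\le\|a_S\|=o_p(1)$. Solving for $h_S$ completes the proof. ∎

### B. Proof of Proposition 1

Put $h:=\sqrt n(B-U)$. The gradient in $B$ of the smooth part of (2), multiplied by $-1/(2\sqrt n)$, is

$$\sqrt n\Big[(I-B\hat C)\hat\Sigma\hat C^T+\tfrac{\mu_n}{n}(\hat C^T-B)\Big]=G_n-hM_n,\tag{7}$$

where $G_n$ is the value of the left side at $B=U$, and

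$$M_n:=\hat C\hat\Sigma\hat C^T+\tfrac{\mu_n}{n}I=D+mI+o_p(1).$$

The identity $I-U\hat C=\Pi-n^{-1/2}UE_n$, together with $\Sigma U=UD$, gives

$$G_n=Z_n+\Pi\hat\Sigma E_n^T-UE_n\hat\Sigma\hat C^T+\tfrac{\mu_n}{n}E_n^T=\Gamma_n(D+mI)+o_p(1)=O_p(1).$$

Optimality of $\hat B$ says that (7) satisfies (4), with

$$a_{j\rho}=\frac{\lambda_{\rho,n}}{2\sqrt n\,|\hat U_{j\rho}|^{\gamma}}=\frac{\lambda_{\rho,n}n^{(\gamma-1)/2}}{2\,|\sqrt n\,\hat U_{j\rho}|^{\gamma}}.$$

By (1) and (3), the first expression tends to $0$ on $\mathcal S_o$, and the second tends to $\infty$ off $\mathcal S_o$, in probability.

Lemma 1 now applies with $H_n:h\mapsto hM_n$. Its limit is diagonal, since it multiplies entry $(j,\rho)$ by $d_\rho+m>0$. This yields i) and the first half of ii). For $\tilde B$, expression (7) with $\mu_n=mn$ vanishes, so $h=G_nM_n^{-1}=\Gamma_n+o_p(1)$. Finally, $\Gamma_n$ is a fixed linear function of $(E_n,Z_n)$, so iii) follows from ii) and Slutsky's theorem. ∎

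### C. Proof of Corollary 1

Write $\hat B=U+n^{-1/2}F_n$ and $h:=\sqrt n(C-U^T)$. The counterpart of (7) is

$$\sqrt n\Big[\hat B^T(I-\hat BC)\hat\Sigma+\tfrac{\mu_n}{n}(\hat B^T-C)\Big]=G_n'-\Big(\hat B^T\hat B\,h\,\hat\Sigma+\tfrac{\mu_n}{n}h\Big).$$

Since $I-\hat BU^T=\Pi-n^{-1/2}F_nU^T$ and $U^T\Pi=0$,

$$G_n'=(F_n^T\Pi-U^TF_nU^T)\Sigma+mF_n^T+o_p(1).$$

The map acting on $h$ converges to $h\mapsto h(\Sigma+mI)$, which is positive definite by hypothesis. The weights are those of Apdx. B. Lemma 1 gives the support, and shows that $\sqrt n(\hat C-U^T)$ is a fixed linear function of $F_n$ plus $o_p(1)$. This proves the first assertion.

By (1), the error $\sqrt n(\hat B_0-U)$ is a fixed linear function of $\zeta_n$ plus $o_p(1)$. Each $C$-update preserves this property, as just shown. Each $B$-update does too, by Prop. 1 i)–ii) and because $Z_n$ is linear in $\zeta_n$. By induction, every iterate recovers the support and is asymptotically normal jointly with $Z_n$. ∎

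### D. Proof of Proposition 2

Let $N(y):=\sum_{i<j}|y_i-y_j|$, and let $\mathbf 1$ be the all-ones vector. The first step is to show that every orthonormal basis $y^1,\dots,y^9$ of $\mathbf 1^\perp\subset\mathbb R^{10}$ satisfies

$$\sum_{\rho=1}^9N(y^\rho)\ge90.36.\tag{8}$$

For $z\in\mathbb R^9$ with mean $\bar z$, it holds that $N(z)\ge\sqrt{72}\,\|z-\bar z\mathbf 1\|$. Indeed, up to a constant vector, $z$ is a nonnegative combination of indicators of nested sets. The left side is additive over this combination, and the right side is subadditive. For a set of size $1\le k\le8$, the inequality reads $k(9-k)\ge\sqrt{8k(9-k)}$, which is true.

Now take a unit vector $y\perp\mathbf 1$ in $\mathbb R^{10}$, fix $i$, and put $\kappa:=y_i^2$. The differences $y_i-y_j$ have sum $10y_i$ and sum of squares $1+10\kappa$. Thus $\sum_j|y_i-y_j|\ge\max(1,10\sqrt\kappa)$. The other nine entries, after centering, have squared norm $1-10\kappa/9$. Consequently,

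$$N(y)\ge\phi(\kappa):=\max(1,10\sqrt\kappa)+\sqrt{72-80\kappa}.$$

The function $\phi$ is concave on $[0,0.01]$ and on $[0.01,0.5]$. Its values at $0$, $0.01$ and $0.5$ exceed $9.48$, $9.437$ and $12.72$, respectively. Hence $\phi(\kappa)\ge9.37+6.7\kappa$ on $[0,0.5]$.

Each $y^\rho$ has at most one entry whose square exceeds $1/2$. There are nine vectors and ten coordinates, so some $i$ has $(y_i^\rho)^2\le1/2$ for all $\rho$. Since $\sum_\rho(y_i^\rho)^2=0.9$, the sum in (8) is at least $9\cdot9.37+6.7\cdot0.9=90.36$.

To construct $\Sigma$, let $A\in\mathbb R^{45000\times10}$ contain each of the 45 rows $(e_i-e_j)^T/100$, $i<j$, exactly 1000 times, where $e_i$ are the canonical vectors. Then

$$A^TA=I-\mathbf 1\mathbf 1^T/10,\qquad \|Ay\|_1=10N(y),\qquad \|A\|_1=900.$$

Let $v:=(1,1,0,\dots,0)^T/\sqrt2\in\mathbb R^{45000}$, and define

$$V:=\begin{bmatrix}A\\ v\mathbf 1^T/\sqrt{10}\end{bmatrix},\qquad\text{so that}\qquad V^TV=I,\quad \|V\|_1=900+\sqrt{20}<905.$$

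The range $\mathcal R$ of $V$ is the direct sum of $\operatorname{range}(A)$, in the first group, and $\operatorname{span}(v)$, in the second. Every nonzero vector of $\mathcal R$ has at least two nonzero entries. Choose any block diagonal $\Sigma\succeq0$ with range $\mathcal R$ and distinct nonzero eigenvalues.

Suppose that no $\delta_o$ works. For each integer $\nu\ge1$, take a minimizer $(B_\nu,C_\nu)$, with $\lambda_\nu<1/\nu$ and $\mu_\nu\ge1$, that violates i) or ii) for $\delta_o=1/\nu$. Its cost is at most $J(V,V^T)=2\lambda_\nu\|V\|_1$. Thus $\|B_\nu\|_1+\|C_\nu\|_1\le2\|V\|_1$, and the other two terms of (6) tend to zero. Along a subsequence, $B_\nu$ and $C_\nu^T$ have a common limit $W$ with

$$\|W\|_1\le\|V\|_1,\qquad WW^T\Sigma=\Sigma.$$

The symmetric matrix $WW^T$ has rank at most ten and fixes $\mathcal R$ pointwise, so it is the orthogonal projector onto $\mathcal R$. The columns of $W$ are therefore an orthonormal basis of $\mathcal R$.

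In particular, i) holds for large $\nu$. So ii) fails, and each column of $W$ lies in a single group. One column is then $\pm v$, and the others are $Ay^1,\dots,Ay^9$ for an orthonormal basis of $\mathbf 1^\perp$. By (8), $\|W\|_1\ge903.6+\sqrt2>905$, a contradiction. ∎

### E. Proof of Proposition 3

For any matrix $V$ with $p$ rows, define

$$\Phi(V):=\operatorname{tr}\big[V^T\Sigma V(2I-V^TV)\big]-2\lambda\|V\|_1.$$

Without noise, $J(V,V^T)=\operatorname{tr}\Sigma-\Phi(V)$. It is shown first that, if $V$ maximizes $\Phi$ over $\mathbb R^{p\times q}$, each of its columns lies in one group.

Let $V_k$ be $V$ with the rows outside $\mathcal G_k$ set to zero. In both cases of the proposition, $V_k^T\Sigma V_k$ has rank at most one. It thus equals $(v_k^T\Sigma v_k)f_kf_k^T$ for some unit vector $f_k$, where $v_k:=V_kf_k$. Put

$$\theta_k:=\|v_k\|^2/\|Vf_k\|^2\le1,\qquad z_k:=v_k/\sqrt{\theta_k},$$

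with $\theta_k=0$ and $z_k=0$ if $v_k=0$. Substitution gives

$$\Phi(V)=\sum_k\theta_k\Phi(z_k)-2\lambda\sum_k\Big(\|V_k\|_1-\sqrt{\theta_k}\,\|V_kf_k\|_1\Big).\tag{9}$$

If $P$ projects orthogonally onto the range of $V$, every unit vector $y$ in that range has $y_j^2\le P_{jj}$. Hence $\theta_k\le\sum_{j\in\mathcal G_k}P_{jj}$, and $\sum_k\theta_k\le q$. The first sum in (9) is therefore at most the sum of the $q$ largest positive values $\Phi(z_k)$, or of all positive values if there are fewer. That bound is attained by the matrix whose columns are the corresponding $z_k$, padded with zeros, because $\Phi$ is additive over columns in distinct groups.

Each term of the second sum in (9) is nonnegative, since

$$\|V_kf_k\|_1\le\sum_\rho|f_k(\rho)|\,\|V_ke_\rho\|_1\le\|V_k\|_1.$$

By optimality, all these terms vanish. If $V_ke_\rho\ne0$, this forces $f_k=\pm e_\rho$ and $\theta_k=1$. That is, column $\rho$ of $V$ is supported in $\mathcal G_k$.

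Now suppose that the proposition fails for $\Delta=\xi=1/\nu$ and $\mu_o=\nu$, for every integer $\nu\geq1$. Let $(B_\nu,C_\nu)$ be offending minimizers. Comparison with $(0,0)$ shows that they are bounded and that $B_\nu-C_\nu^T\to0$. Pass to a subsequence converging to $(V,V^T)$. Comparison with every pair $(W,W^T)$ shows that $V$ maximizes $\Phi$.

At the noiseless limit, the gradients of the trace term in (6) with respect to $B$ and $C^T$ are

$$-2(I-VV^T)\Sigma V\qquad\text{and}\qquad-2\Sigma(I-VV^T)V.$$

Call $(j,\rho)$ *inactive* if column $\rho$ of $V$ vanishes on the group containing $j$. Since $\Sigma$ and $VV^T$ are block diagonal, both gradients vanish at inactive entries.

At such an entry, multiply both $(B_\nu)_{j\rho}$ and $(C_\nu)_{\rho j}$ by $1-\epsilon$. This does not increase the $\mu$-term. The right derivative of (6) at $\epsilon=0$ is thus at most

$$\big(-\lambda+o(1)\big)\big(|(B_\nu)_{j\rho}|+|(C_\nu)_{\rho j}|\big).$$

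Optimality forces both entries to be zero for large $\nu$. So zero columns of $V$ give zero columns of $B_\nu$ and $C_\nu^T$. Every other pair of columns lies in one common group, with $\ell_1$-norms converging to a positive limit. This contradicts the choice of $(B_\nu,C_\nu)$. ∎
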